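\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\HK}{\mathcal{H}(K)}
\newcommand{\HKK}{\mathcal{H}(K\otimes K)}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf A Second-Moment Proof of the Convergence Rate for Operator-Regularized Covariance Function Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wong and Zhang estimate the covariance function of functional data by least squares with a spectral penalty, such as the trace norm. They derive its empirical $L^2$ rate of convergence, for fixed and random designs, from empirical process theory and an entropy bound for tensor product Sobolev-Hilbert spaces. This paper gives a short, self-contained proof of their two rate theorems that uses a trigonometric basis, one orthogonal projection and Markov's inequality. As in their analysis, the mean is known, the design is independent of the curves and errors, and the true covariance lies in the hypothesis space and has finite penalty. For smoothness $r\ge2$ and a suitable tuning parameter, the error from $n$ curves is $\bigO_p\{(\log n/n)^{r/(2r+1)}\}$, uniformly over designs. The simpler argument also removes the periodicity condition, replaces sub-Gaussian tails by bounded fourth moments, and lowers the power of $\log n$.
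\end{abstract}

\section{Introduction}\label{sec:intro}

Much of functional data analysis starts from an estimate of a covariance function. Let $X_1,\dots,X_n$ be independent copies of a process $X$ on $[0,1]$ with mean zero and covariance function $C_0(s,t)=\E\{X(s)X(t)\}$. Each curve is seen at $m\ge2$ time points, through
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n;\ j=1,\dots,m,
\]
where the errors $\varepsilon_{ij}$ are independent and centered. Smoothness is measured in the Sobolev-Hilbert space of integer order $r\ge2$,
\[
\mathcal{W}^r=\{f: f,\dots,f^{(r-1)}\text{ are absolutely continuous and } f^{(r)}\in L^2[0,1]\},
\]
which is a reproducing kernel Hilbert space (RKHS).

\citet{CY10} modeled $C_0$ in the tensor product of an RKHS with itself and estimated it with a quadratic penalty. \citet{WZ17} allowed constraints, such as positive semi-definiteness, and spectral penalties, such as the trace norm. Their estimator generally has no closed form. Their main asymptotic result, Theorem~3 of that paper, gives the empirical $L^2$ rate $n^{-r/(2r+1)}(\log n)^{1/2}$ when the hypothesis space consists of periodic functions. Without periodicity, their Theorem~2 gives the slower rate $n^{-r/(2r+2)}$. Both results assume sub-Gaussian curves and errors, and both hold uniformly over designs. As the authors explain, the proofs rest on empirical process techniques, with an entropy bound for tensor product Sobolev-Hilbert spaces as the key ingredient.

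Several later papers quantify the gain from a growing $m$. \citet{WWZ20} extend the estimator to multidimensional domains. \citet{TY26} study least squares over uniformly bounded classes by localization and a modified Talagrand inequality, and \citet{GS26} study estimators given explicitly by spectral filters. All three take the time points to be independent and uniformly distributed, so their results do not contain the design-uniform theorems of \citet{WZ17}.

In this paper we prove both rate theorems by one elementary argument. We write down a single random variable $W$ that controls the correlation of the noise with every function in the tensor product space. Since $W^2$ is a sum of squares of linear statistics, its mean is a sum of variances, and Markov's inequality completes the proof. No covering numbers, chaining, symmetrization, exponential inequalities or peeling are needed, nor any information on the eigenvalues of a Gram matrix. The resulting rate is $(\log n/n)^{r/(2r+1)}$. It holds without periodicity and with bounded fourth moments in place of sub-Gaussianity, the other assumptions being unchanged.

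The ingredients have known sources. The opening comparison of the estimator with $C_0$ is the usual basic inequality \citep{vdG00}. Splitting a kernel expansion into leading and trailing terms, and bounding each part by second moments, is how \citet{Men02} and \citet{BBM05} bound local Rademacher complexities. Projecting the noise onto the span of selected columns of a design matrix is the device of \citet{DHL17} for the Lasso; see also \citet{OvdG20}. Low-dimensional approximation likewise underlies the design-uniform bounds on effective dimension of \citet{JAT26}. Our basis comes from the theory of smoothing splines \citep{CW79}, and our index set is the hyperbolic cross of approximation theory \citep{DTU18}. The contribution here is to combine these ideas so that they replace the empirical process analysis altogether.

Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:asym} states the rate and deduces the two earlier theorems from it. All proofs are in the supplemental Section~S1, which is included below.

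\section{Methodology}\label{sec:method}

The framework in this section is that of \citet{WZ17}.

\subsection{Spectral decomposition on RKHS}

Let $\HK$ be $\mathcal{W}^r$ with any inner product whose norm is equivalent to $(\sum_{v=0}^r\norm{f^{(v)}}_{L^2}^2)^{1/2}$, and let $K$ be its reproducing kernel. Write $\HKK$ for the tensor product RKHS, $\norm{\cdot}$ for its norm, and $(f\otimes h)(s,t)=f(s)h(t)$. Each $C\in\HKK$ defines a Hilbert-Schmidt operator on $\HK$ by
\[
(\mathcal{C}_Cf)(s)=\ip{C(s,\cdot),f}_{\HK}.
\]
Its singular values $\tau_1(C)\ge\tau_2(C)\ge\cdots$ satisfy $\sum_k\tau_k(C)^2=\norm{C}^2$. For symmetric $C$ they are the absolute values of the eigenvalues.

\subsection{Spectrally regularized covariance estimator}

Consider the Euclidean space of arrays $u=(u_{ijk})$, indexed by $1\le i\le n$ and $1\le j\ne k\le m$, with
\[
\ip{u,v}_n=\frac{1}{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}u_{ijk}v_{ijk},\qquad \norm{u}_n^2=\ip{u,u}_n.
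\]
A bivariate function $g$ is regarded as an element of this space through its values $g(T_{ij},T_{ik})$. Put $Z_{ijk}=Y_{ij}Y_{ik}$. Given a hypothesis space $\mathcal{F}\subseteq\HKK$, an exponent $1\le p\le2$ and a possibly data-dependent $\lambda>0$, the estimator is any measurable solution
\begin{equation}\label{eqn:est}
\hat C_\lambda\in\operatorname*{arg\,min}_{C\in\mathcal{F}}\left\{\norm{Z-C}_n^2+\lambda\Psi(C)\right\},
\qquad \Psi(C)=\sum_{k\ge1}\tau_k(C)^p.
\end{equation}
The choices $p=1$ and $p=2$ give the trace-norm and Hilbert-Schmidt-norm regularizations. The only spectral fact needed for the rate is
\begin{equation}\label{eqn:pen}
\norm{C}\le\Psi(C)^{1/p}\le1+\Psi(C),
\end{equation}
where the first step compares the $\ell_2$ and $\ell_p$ norms of the singular values.

\subsection{Representer theorem}

For completeness we recall the result that makes the estimator computable. It is not used for the rate, and we claim no novelty for its proof, which is a standard compression argument \citep[cf.][]{ABEV09}. Let $\mathcal{S}^+(K)$ consist of the symmetric $C\in\HKK$ for which $\mathcal{C}_C$ is positive semi-definite, and let $z(t)$ be the vector with the $nm$ entries $K(t,T_{ij})$.

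\begin{theorem}[Wong and Zhang]\label{thm:rep}
Let the loss $\ell(C)$ depend only on the values $C(T_{ij},T_{ik})$, and let $\psi$ be non-decreasing with $\psi(0)=0$. If $\ell(C)+\lambda\sum_k\psi\{\tau_k(C)\}$ attains its minimum over $\mathcal{S}^+(K)$, then some minimizer equals $z(s)^\top Bz(t)$ for a symmetric matrix $B$.
\end{theorem}

\section{Asymptotic properties}\label{sec:asym}

\subsection{Assumptions}

Write $\TT=(T_{ij})$ for the design. Both $m$ and $\mathcal{F}$ may vary with $n$.

\begin{assumption}\label{as:C}
$C_0\in\mathcal{F}$ and $\Psi(C_0)<\infty$.
\end{assumption}

\begin{assumption}\label{as:T}
The design is fixed or random, and the three collections $\TT$, $(X_i)$ and $(\varepsilon_{ij})$ are independent.
\end{assumption}

\begin{assumption}\label{as:mom}
$\E\{X(t)^4\}$ and $\E(\varepsilon_{ij}^4)$ are bounded uniformly in $t$, $i$, $j$ and $n$.
\end{assumption}

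These follow from the assumptions of \citet{WZ17}, with two conventions that their theorems also require. First, finiteness of $\Psi(C_0)$ is implicit there. It holds under their condition $\E\norm{X}_{\HK}^2<\infty$, as this expectation is the trace of $\mathcal{C}_{C_0}$. It cannot be dropped: if $\Psi(C_0)=\infty$ and $\mathcal{F}=\{0,C_0\}$, the estimator is always zero. Second, ``sub-Gaussian'' has its usual two-sided meaning, as in \citet{WWZ20}, and so implies Assumption~\ref{as:mom}.\footnote{\citet{WZ17} display the bound on $\E\exp\{\beta X(t)\}$ for $\beta>0$ only. That alone would not suffice. It holds for $X(t)\equiv\E\eta-\eta$, where $\pr(\eta>x)=x^{-5/2}$ for $x\ge1$. With no errors, $\mathcal{F}$ the constants, $p=2$ and the standard Sobolev norm, $\hat C_\lambda=(1+\lambda)^{-1}n^{-1}\sum_iX_i^2$. For $\lambda=n^{-1/2}$, the stable limit theorem shows that the error has order $n^{-1/5}$, which exceeds $\lambda^{1/2}$.}

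\subsection{Rate of convergence}

Following \citet{WZ17}, we write $S_n=\bigO_p^T(k_n)$ for the design-uniform bound
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{\TT\in[0,1]^{nm}}\pr(S_n\ge Lk_n\mid\TT)=0.
\]
Removing the supremum and the conditioning gives the usual $S_n=\bigO_p(k_n)$. In either case $k_n$ may be random.

\begin{theorem}\label{thm:rate}
Let $r\ge2$ and $1\le p\le2$, suppose that Assumptions~\ref{as:C}--\ref{as:mom} hold, and put
\[
\rho_n=(\log n/n)^{r/(2r+1)}.
\]
If $\lambda^{-1}=\bigO_p(\rho_n^{-2})$, then $\norm{\hat C_\lambda-C_0}_n=\bigO_p(\lambda^{1/2})$. The same implication holds with $\bigO_p^T$ in place of $\bigO_p$ on both sides.
\end{theorem}

Theorems~2 and~3 of \citet{WZ17} draw these two conclusions with $\rho_n^{-2}$ replaced by $n^{r/(r+1)}$ and, for periodic $\mathcal{F}$, by $n^{2r/(2r+1)}/\log n$. Both sequences are $o(\rho_n^{-2})$, so both theorems are special cases of Theorem~\ref{thm:rate}. In particular, $\mathcal{F}$ need not be convex, the time points may be dependent or repeated, and $\lambda$ may be chosen from the data. Their conditions $C_0\ne0$ and $\Psi(C_0)>0$ are not needed.

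Taking $\lambda=\rho_n^2$ gives the rate $\rho_n$. For bounded $m$, this is the order that \citet{CY10} obtained for the quadratic penalty under random sampling. Like the two theorems it contains, Theorem~\ref{thm:rate} concerns the empirical norm and does not reflect any gain from a large $m$.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section{Technical details}

\subsection{Two lemmas}

\begin{lemma}\label{lem:basis}
There are a constant $A\ge1$ and functions $e_1,e_2,\dots$ with $\norm{e_a}_\infty\le Aa^{-r}$ such that every $g\in\HKK$ has a pointwise, absolutely convergent expansion
\[
g=\sum_{a,b\ge1}g_{ab}\,e_a\otimes e_b,\qquad \sum_{a,b\ge1}g_{ab}^2\le\norm{g}^2.
\]
\end{lemma}

\begin{proof}
First suppose that the squared norm of $\HK$ is
\[
\norm{f}_\circ^2=\sum_{v=0}^{r-1}\Big(\int_0^1f^{(v)}\Big)^2+\int_0^1\big(f^{(r)}\big)^2.
\]
This norm is equivalent to the standard one because $\norm{h}_{L^2}\le|\int_0^1h|+\norm{h'}_{L^2}$. The functions
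\[
\sqrt2\,(2\pi k)^{-r}\cos(2\pi kt),\qquad \sqrt2\,(2\pi k)^{-r}\sin(2\pi kt),\qquad k\ge1,
\]
and all their derivatives integrate to zero. Up to sign and order, their $r$-th derivatives are the non-constant members of the Fourier basis of $L^2[0,1]$. Hence these functions are orthonormal in $\HK$, and their orthogonal complement is $\{f:f^{(r)}\text{ is constant}\}$, the polynomials of degree at most $r$.

List an orthonormal basis of these polynomials first, followed by the trigonometric functions in order of frequency. Frequency $k$ receives the indices $r+2k$ and $r+2k+1$, so $\norm{e_a}_\infty\le Aa^{-r}$ for some $A\ge1$. The products $e_a\otimes e_b$ form an orthonormal basis of $\HKK$, which gives the expansion. It holds pointwise because evaluations are continuous, and converges absolutely by the Cauchy-Schwarz inequality.

For a general inner product, choose $\kappa\ge1$ with $\norm{f}_\circ\le\kappa\norm{f}_{\HK}$. The identity map from $\HK$ to $(\mathcal{W}^r,\norm{\cdot}_\circ)$ has norm at most $\kappa$, so its tensor square has norm at most $\kappa^2$. The expansion above therefore holds with $\sum g_{ab}^2\le\kappa^4\norm{g}^2$. Now replace $e_a$ by $\kappa e_a$ and $A$ by $\kappa A$.
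\end{proof}

Let $\xi=Z-C_0$ be the array of residuals. By Assumptions~\ref{as:T} and~\ref{as:mom}, there is a constant $M$ with $\E(Y_{ij}^4\mid\TT)\le M$ for all $i$, $j$, $n$ and $\TT$. Put $c=6A^4M$.

\begin{lemma}\label{lem:noise}
For each real $J\ge3$ there is a random variable $W\ge0$ such that $\E(W^2\mid\TT)\le cJ(\log J)/n$ for every design, and
\begin{equation}\label{eqn:noise}
\ip{\xi,g}_n\le W\left(\norm{g}_n+J^{-r}\norm{g}\right)\quad\text{simultaneously for all }g\in\HKK.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\TT$ throughout. Let $\phi_{ab}$ be the array of values of $e_a\otimes e_b$, so that $\norm{\phi_{ab}}_n\le A^2(ab)^{-r}$. In the space of arrays, let $P$ be the orthogonal projection onto $\mathrm{span}\{\phi_{ab}:ab\le J\}$, and define
\[
W^2=\norm{P\xi}_n^2+J^{2r}\sum_{ab>J}\ip{\xi,(I-P)\phi_{ab}}_n^2.
\]
Since $(I-P)\phi_{ab}=0$ for $ab\le J$, Lemma~\ref{lem:basis} gives
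\[
\ip{\xi,g}_n=\ip{P\xi,g}_n+\sum_{ab>J}g_{ab}\ip{\xi,(I-P)\phi_{ab}}_n.
\]
Applying the Cauchy-Schwarz inequality to each of the two terms proves (\ref{eqn:noise}).

It remains to bound $\E W^2$. As $j\ne k$, each $\xi_{ijk}$ has mean zero, and its variance is at most $\E(Y_{ij}^2Y_{ik}^2)\le M$. For a fixed array $v$, independence across curves and the Cauchy-Schwarz inequality within each curve give
\begin{equation}\label{eqn:var}
\E\ip{\xi,v}_n^2=\frac{1}{\{nm(m-1)\}^2}\sum_{i=1}^n\E\Big(\sum_{j\ne k}\xi_{ijk}v_{ijk}\Big)^2\le\frac Mn\norm{v}_n^2.
\end{equation}
Apply (\ref{eqn:var}) to an orthonormal basis of the range of $P$, and to the arrays $(I-P)\phi_{ab}$, which are no longer than $\phi_{ab}$. This yields
\[
\E W^2\le\frac Mn\bigg\{\sum_{ab\le J}1+A^4\sum_{ab>J}\Big(\frac J{ab}\Big)^{2r}\bigg\}
\le\frac{A^4M}{n}\sum_{a,b\ge1}\min\Big(1,\frac{J^2}{a^2b^2}\Big).
\]
For $x>0$, the sum $\sum_{b\ge1}\min(1,x^2/b^2)$ is at most $\int_0^\infty\min(1,x^2/t^2)\,dt=2x$, and also at most $x^2\sum_bb^{-2}\le2x^2$. Taking $x=J/a$, the double sum is at most
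\[
2\sum_{a\ge1}\min\Big(\frac Ja,\frac{J^2}{a^2}\Big)
\le2J+2\int_1^\infty\min\Big(\frac Jt,\frac{J^2}{t^2}\Big)dt
=2J(2+\log J)\le6J\log J.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Fix $\theta\ge1$ and take $J=\theta(n/\log n)^{1/(2r+1)}$, with $n$ large enough that $3\le J\le n$. Lemma~\ref{lem:noise} gives $\E(W^2\mid\TT)\le c\theta\rho_n^2$, so by Markov's inequality
\begin{equation}\label{eqn:markov}
\pr(W>\theta\rho_n\mid\TT)\le c/\theta.
\end{equation}
Consider the event on which $W\le\theta\rho_n$ and $\lambda\ge2\rho_n^2/\theta$. Since $J^{-r}=\theta^{-r}\rho_n\le\theta^{-2}\rho_n$, on this event
\[
2WJ^{-r}\le\lambda\qquad\text{and}\qquad 2W^2\le\theta^3\lambda.
\]
Let $\Delta=\hat C_\lambda-C_0$. The objective in (\ref{eqn:est}) is no larger at $\hat C_\lambda$ than at $C_0$. Hence $\Psi(\hat C_\lambda)<\infty$, and expanding the square gives the first line of
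\begin{align*}
\norm{\Delta}_n^2+\lambda\Psi(\hat C_\lambda)
&\le2\ip{\xi,\Delta}_n+\lambda\Psi(C_0)\\
&\le2W\norm{\Delta}_n+\lambda\norm{\Delta}+\lambda\Psi(C_0)\\
&\le\tfrac12\norm{\Delta}_n^2+2W^2+\lambda\{2+\Psi(\hat C_\lambda)+2\Psi(C_0)\}.
\end{align*}
The second line uses (\ref{eqn:noise}), and the third uses the triangle inequality and (\ref{eqn:pen}). The terms $\lambda\Psi(\hat C_\lambda)$ cancel, leaving
\[
\norm{\Delta}_n^2\le L_\theta^2\lambda,\qquad\text{where } L_\theta=\{2\theta^3+4+4\Psi(C_0)\}^{1/2}.
\]
Together with (\ref{eqn:markov}), this shows that for every design and every $L>L_\theta$,
\[
\pr\big(\norm{\Delta}_n\ge L\lambda^{1/2}\mid\TT\big)\le\frac c\theta+\pr\Big(\lambda^{-1}>\frac\theta2\rho_n^{-2}\;\Big|\;\TT\Big).
\]
Take the expectation over $\TT$ for the $\bigO_p$ statement, or the supremum over $\TT$ for the $\bigO_p^T$ statement. Then take the upper limit in $n$, let $L\to\infty$, and finally let $\theta\to\infty$. The right side tends to zero by the hypothesis on $\lambda$. \qed

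\subsection{Proof of Theorem~\ref{thm:rep}}

Let $C$ be a minimizer, and let $\Pi$ be the orthogonal projection of $\HK$ onto the span of the functions $K(\cdot,T_{ij})$. Then $C'=(\Pi\otimes\Pi)C$ has operator $\Pi\mathcal{C}_C\Pi$. It therefore lies in $\mathcal{S}^+(K)$ and has the stated form. Since $C(s,t)=\ip{K(\cdot,s),\mathcal{C}_CK(\cdot,t)}_{\HK}$, the functions $C'$ and $C$ agree at all pairs of observed times, so $\ell(C')=\ell(C)$. Finally, $\tau_k(C)$ is the operator-norm distance from $\mathcal{C}_C$ to the operators of rank less than $k$. Multiplication by $\Pi$ increases neither norms nor ranks, so $\tau_k(C')\le\tau_k(C)$ for all $k$. Thus $C'$ is also a minimizer. \qed

\end{document}
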